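# A Quadratic Speed Limit for Parallel Tempering with Local, Path-Following Transports

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated Parallel Tempering (APT) inserts learned transports into the swaps of Parallel Tempering (PT). We bound the possible gain in Monte Carlo error, for chains started at stationarity with reversible, positive semidefinite local kernels. No isoperimetry or efficient local exploration is assumed.

Call a transport trajectory *tame* if its steps are short and its running importance weight relative to the annealing path stays bounded. Up to a constant factor and a term for non-tame swaps, any accuracy that APT reaches in $T$ sweeps, down to that of $T$ independent samples, is reached by network-free PT on a refined ladder in $\kappa T^2$ sweeps. The factor $\kappa$ is polynomial in the tameness constants, the number of transport steps and the discrepancy of the path. It does not otherwise depend on the network or its training.

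When all swaps are nearly always accepted and displacements are small, we prove a sharper two-sided bound. After a small holding probability is added to both algorithms, they differ by at most a constant times a worst-case communication barrier, uniformly in the number of chains. Both bounds are attained. Finally, an example shows that long switches which leave the path can be exponentially better than additional chains, with no network at all.

## 1 Introduction

Parallel Tempering samples a multimodal target $\pi$ by running chains along an annealing path $\pi^0,\dots,\pi^N=\pi$ and exchanging neighbouring states. Building on Ballard & Jarzynski (2009), Zhang et al. (2026) introduced APT, in which both states pass through a learned flow or diffusion before they are exchanged. They report many more round trips, and close by asking for principled criteria for choosing between PT and APT. The question matters for neural samplers generally, since these often struggle to beat PT (He et al., 2025).

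Round trip theory does not settle it. That theory assumes efficient local exploration (Syed et al., 2022; Surjanovic et al., 2024), which excludes slowly relaxing swap weights. Such slow relaxation is a standard cause of failure for PT, and is where one would most want a network to help. Analyses without the assumption typically treat reversible PT through a partition into modes (Woodard et al., 2009; Lee & Shen, 2023).

So can a learned transport make an intractable tempering problem tractable? We show that it cannot if it takes short steps and follows the annealing path.

- Theorem 1 simulates such an APT by ordinary PT with a quadratic loss in the number of sweeps. It holds for any number of chains and transport steps.
- Theorem 2 treats the regime of many chains, where the gain or loss is at most a worst-case barrier.
- Theorem 3 shows that exponential gains become possible once either restriction is removed.

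The closest earlier result we know is that of Guo et al. (2025), who bound the error of annealed Langevin dynamics by the action of an *exact* transport along the path. Máté & Fleuret (2023) and Chen & Liu (2026) explain why exact transports are hard to learn when mass moves between separated modes. We instead compare two Metropolis-corrected multi-chain algorithms, one observable at a time. The transport may be inexact, and its errors may accumulate over the ladder.

Our quadratic loss parallels the bound for lifted chains of Chen et al. (1999), although APT is not a lift of PT. The proof of Theorem 1 uses path comparison (Diaconis & Saloff-Coste, 1993), the detectability lemma as proved by Anshu et al. (2016), and the resolvent method of Kipnis & Varadhan (1986). Theorem 2 applies Harnack's inequality to the variance, viewed as a harmonic function of the swap kernels. The underlying notion, Harnack equivalence of contractions, is classical (Foiaş, 1974). It is used here in place of Peskun-type orderings (Maire et al., 2014; Andrieu & Livingstone, 2021), because our two swap kernels need not be ordered.

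## 2 Accelerated Parallel Tempering

Let $\pi^0,\dots,\pi^N=\pi$ be positive probability densities on a standard Borel space $\mathcal X$. Chain $n$ has a local kernel $\mathcal K^n$, and $\mathcal K^0$ draws afresh from $\pi^0$. **All local kernels are assumed reversible and positive semidefinite.** Examples are Gaussian random-walk Metropolis, Langevin semigroups, and the lazy version or the square of any reversible kernel.

**Accelerated swaps.** We suppress the index $n$. The $n$-th swap uses forward kernels $P_k$ and backward kernels $Q_{k-1}$, whose path laws

$$
\mathbb P=\pi^{n-1}(dx_0)\prod_{k=1}^KP_k(x_{k-1},dx_k),\qquad 
\mathbb Q=\pi^{n}(dx_K)\prod_{k=1}^KQ_{k-1}(x_{k},dx_{k-1})
$$

are mutually absolutely continuous. Put $w=d\mathbb Q/d\mathbb P$. The swap runs $x=x_{0:K}$ forward from chain $n-1$ and $y=y_{0:K}$ backward from chain $n$. It replaces $(x_0,y_K)$ by $(y_0,x_K)$ with probability $1\wedge w(x)/w(y)$. At stationarity, accepted pairs have the symmetric sub-probability law

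$$
\Gamma(dx,dy)=\min\{w(x),w(y)\}\,\mathbb P(dx)\,\mathbb P(dy),\tag{1}
$$

so the swap is reversible. Ordinary PT is the case $K=0$.

**Sweeps and holding.** A *sweep* consists of all local moves, all odd swaps, all local moves again, and all even swaps. We allow each swap to be skipped independently with a *holding probability* $\rho\in[0,1/2]$. The choice $\rho=0$ gives the non-reversible algorithm of Zhang et al. (2026). The choice $\rho=1/N$ adds at most one to the sum of the rejection rates.

**Error.** Every chain starts at stationarity. For $f\in L^2(\pi)$ with $\pi[f]=0$, let $S_T$ be the sum of $f$ over the target chain, recorded once per sweep for $T$ sweeps. Write $\mathrm{MSE}(T)=\mathbb E S_T^2/T^2$. Unmarked norms are $L^2$ norms, and $\lesssim$ hides a universal constant.

## 3 Removing the Network

### 3.1 Tame Trajectories

Let $K\ge1$. For each swap choose positive densities $\pi^{n-1}=\nu^0,\nu^1,\dots,\nu^K=\pi^n$, with local kernels $\mathcal K_k$ and $\mathcal K_K=\mathcal K^n$. Typically these are the points of the annealing path at the times of the transport steps.

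The *running weight* $w_k(x_{0:k})$ is the density of the absolutely continuous part of $\nu^kQ_{k-1}\cdots Q_0$ with respect to $\nu^0P_1\cdots P_k$, both viewed as laws of $x_{0:k}$. Thus $w_0=1$ and $w_K=w$.

**Definition.** Fix $M\ge1$ and $\alpha\in(0,1]$. A trajectory $x_{0:K}$ is *tame* if, for $k=1,\dots,K$:

1. it follows the path: $1/M\le w_k\le M$;
2. adjacent densities are comparable along it: $\nu^{k-1}(x_{k-1})\le M\nu^k(x_{k-1})$;
3. its steps are local: either the *overlap* condition
$$\|\mathcal K_k(x_{k-1},\cdot)-\mathcal K_k(x_k,\cdot)\|_{\rm TV}\le1-\alpha$$
holds, or the *domination* condition $\frac{dP_k(x_{k-1},\cdot)}{d\mathcal K_k(x_{k-1},\cdot)}(x_k)\le1/\alpha$ holds. This density is taken to be infinite on the singular part.

Let $\varepsilon$ be the stationary probability that a sweep of APT *accepts* some swap involving a non-tame trajectory.

Condition 1 is the aim of training objectives that match the intermediate distributions (Arbel et al., 2021; Albergo & Vanden-Eijnden, 2024). It is imposed separately on each swap, so weights across the whole ladder may be as large as $M^N$. Overlap covers short deterministic steps. Domination covers noisy steps that resemble a local move.

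### 3.2 The Network-Free Chain

Write $D_2(p\|q)=\log\int p^2/q$. Define the discrepancy of the path (compare Syed et al., 2024), assumed finite, by

$$
D=\max_{n}\sum_{k=1}^K\big[D_2(\nu^k\|\nu^{k-1})+D_2(\nu^{k-1}\|\nu^k)\big],\qquad s=\max\{1,\lceil D\rceil\}.
$$

Between $\nu^{k-1}$ and $\nu^k$, insert the densities proportional to $(\nu^{k-1})^{1-i/s}(\nu^k)^{i/s}$ for $0<i<s$. Their local kernels are arbitrary, and may be the identity.

*Refined PT* is ordinary PT on the resulting $NKs+1$ levels, with holding probability $1/2$. It never calls an accelerator. Its sweep takes $O(NKs)$ elementary moves, while a sweep of APT takes of order $NK$ transport steps. If the $\nu^k$ lie on the geometric path, so does the refined ladder.

## 4 Analysis of the Speed-Up

Our main result holds for every target, ladder and choice of accelerators in the setting above, and for every $M$ and $\alpha$. The proof is in Appendix A.

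**Theorem 1.** *For APT with holding probability $\rho\in[0,1/2]$, put*

$$
e(T)=\frac{\max_{t\le T}\mathbb ES_t^2}{T^2}+\frac{\|f\|^2}{T}+T\varepsilon\|f\|_\infty^2,\qquad \kappa=\frac{M^5Ks}{\alpha},
$$

*where the last term of $e(T)$ is zero if $\varepsilon=0$. Then for all $T,T'\ge1$, refined PT satisfies*

$$
\mathrm{MSE}^{\rm PT}(T')\lesssim\Big(1+\frac{\kappa\,T\min\{T,1/\rho\}}{T'}\Big)\,e(T).
$$

If the autocorrelations of APT are nonnegative, the first two terms of $e(T)$ sum to at most $2\,\mathrm{MSE}^{\rm APT}(T)$. When non-tame swaps are negligible, $\kappa T^2$ sweeps of PT therefore match $T$ sweeps of APT. If $\varepsilon=0$ and $\rho=1/N$, letting $T\to\infty$ compares the asymptotic variances $\sigma^2=\limsup_T\mathbb ES_T^2/T$:

$$
\sigma^2_{\rm PT}\lesssim \kappa N\,(\sigma^2_{\rm APT}+\|f\|^2).
$$

For bounded $M$, $s$ and $1/\alpha$, this factor is of order $NK$, the total number of transport steps.

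**Scaling with increased parallelism.** The factor $N$ is wasteful when PT already accepts almost every swap. For this regime we compare the algorithms on the same ladder. Write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $v_T=\|f\|^2+\mathbb ES_T^2/T$.

**Assumption 1.** Each $\mathcal K^n$ equals $(\mathcal L^n)^2$ for a $\pi^n$-reversible Markov kernel $\mathcal L^n$. There is $r\le1/2000$ such that, for every $n$:

- (a) from every pair of states, the ordinary swap and the accelerated swap are each rejected with probability at most $r$, before holding;
- (b) almost every trajectory satisfies $h^2(\mathcal L^j(x_0,\cdot),\mathcal L^j(x_K,\cdot))\le r$ for $j=n-1,n$.

This holds with $r=O(1/N)$, for example, for a smooth path on a torus with a uniform schedule, the flow of a fixed smooth velocity field, and Langevin local kernels. The quantity $\Lambda^*=Nr$ is then a worst-case version of the global communication barrier. The next result is proved in Appendix B.

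**Theorem 2.** *Under Assumption 1, let $1000r\le\theta\le1/2$ and $0<\rho\le\theta$. Run APT with holding $\rho$ and PT with holding $\theta$, on the same ladder and with the same local kernels. For every $f$ and $T$,*

$$
\frac\rho\theta\;v_T^{\rm PT}\lesssim v_T^{\rm APT}\lesssim\frac\theta\rho\;v_T^{\rm PT}.
$$

Take $\rho=1/N$ and $\theta=1000r$, with $\Lambda^*\ge1$. The transport then changes the variance by a factor $O(\Lambda^*)$ at most, in either direction, however slowly the local kernels mix. The upper bound is a robustness guarantee for poorly trained transports that satisfy Assumption 1.

**Sharpness.** Let $\mathcal X=\{\pm1\}\times\mathbb R$, $N\ge2$, $0<\delta\le1/2$ and $\pi^n(i,x)\propto e^{-|x-n\delta|}$. For $n\ge1$ the local kernel resamples $x$ and keeps the mode label $i$. The accelerator is $x\mapsto x+\delta$, and $f(i,x)=i$. The following is proved in Appendix C.1.

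**Proposition 1.** *In this example $\varepsilon=0$ with $\kappa\lesssim1$. APT with $\rho\le1/N$ has $\mathbb ES_T^2\le7T$. PT on the same ladder, with any holding probability, has*

$$
T'\,\mathrm{MSE}^{\rm PT}(T')\gtrsim\min\{\delta N,\sqrt{\delta T'}\}.
$$

For $\delta=1/2$, PT needs of order $T\min\{T,N\}$ sweeps to match APT. This attains Theorem 1, both for $\rho=1/N$ and for $\rho=0$ with $N\ge T$. For small $\delta$, Assumption 1 holds with $r=2\delta$, and the factor $\Lambda^*$ of Theorem 2 is attained as $T\to\infty$.

## 5 Consequences for the Design Space

### 5.1 Continuous Flows

Let $(\nu^\beta)_{\beta\in[0,1]}$ be a smooth path on $\mathbb R^d$, and let $\pi^n=\nu^{n/N}$. Take as accelerators the flow of a complete $C^1$ velocity field $b_\beta$. Its *residual* is

$$
\partial_\beta\log\nu^\beta+\nabla\!\cdot b_\beta+b_\beta\cdot\nabla\log\nu^\beta,
$$

which vanishes for an exact transport. Here tameness reduces to bounds on speed and residual (Appendix C.2).

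**Corollary 1.** *Suppose that $\nabla\log\nu^\beta$ is $L$-Lipschitz and that $D_2(\nu^\beta\|\nu^{\beta'})\le I(\beta-\beta')^2$. For $\beta>0$, use random-walk Metropolis with proposal variance $1/(Ld)$ per coordinate. Fix $b_*>0$ and $\Delta\ge1$. Let $\varepsilon_0$ be the probability that a sweep accepts a trajectory whose speed exceeds $b_*$, or whose running integral of the residual leaves $[-\Delta,\Delta]$.*

*Then for $|f|\le1$, PT on this path with $J=O(N+b_*\sqrt{Ld}+e^\Delta IT^2)$ chains, holding $1/2$ and $O(e^{5\Delta}JT^2)$ sweeps has mean squared error*

$$
\lesssim \frac{\max_{t\le T}\mathbb E^{\rm APT}S_t^2}{T^2}+\frac1T+T\varepsilon_0 .
$$

Suppose that $N,L,I$ and $b_*$ are polynomial in $d$, that $\Delta=O(\log d)$, and that $\varepsilon_0$ is superpolynomially small. Then any inverse-polynomial accuracy reached by APT in polynomial time, in the sense of Theorem 1, is also reached by PT in polynomial time.

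### 5.2 Diffusions and Sequential Samplers

For diffusion-based APT, take the $\nu^k$ from the learned energy model. Theorem 1 then bounds what tame accelerators add to PT *on the learned path*. It does not limit the benefit of learning the path.

The same argument gives a guarantee for PT from the mere existence of a suitable transport (Appendix C.3).

**Proposition 2.** *Let $N=1$. Suppose that some random sequence $x_{0:K}$ satisfies the overlap condition almost surely, that $x_K\sim\pi$, and that $\mathrm{Law}(x_{k-1})\le B\min\{\nu^{k-1},\nu^k\}$ for all $k$. Then for every $f$ and $T'$, refined PT has*

$$
\mathrm{MSE}^{\rm PT}(T')\lesssim \frac{B^2Ks}{\alpha}\cdot\frac{\|f\|^2}{T'}.
$$

The sequence need not be computable. It may, for example, come from the backward kernels of a neural sequential Monte Carlo sampler started at $\pi$.

### 5.3 Parallelism versus Acceleration Time

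Using the round trip formula, Zhang et al. (2026) argue in an appendix that intermediate chains are generally preferable to longer switches. Without efficient local exploration, this choice can be exponentially worse.

Let $\mathcal X=\{0,1\}\times\mathbb R$, let $\phi$ be the standard normal density, and let $a\ge1$. Consider the geometric path

$$
\nu^\beta(i,x)\propto\phi(x)^{1-\beta}\phi(x-ia)^\beta .
$$

The reference has the correct mode weights, but misplaces one mode by $a$. Away from the reference, local kernels resample $x$ given $i$. Let $f=i-1/2$, and let $K$ be the least even integer with $K\ge a^2$. The proof of the following is in Appendix C.4.

**Theorem 3.** *In this example:*

1. *APT with $N=1$ and $\rho=0$ has $\mathbb ES_T^2\le 9T/4$ if its accelerators $P_k=Q_{k-1}$ are the local kernels of $\nu^{k/K}$. The same holds if $P_k$ and $Q_{k-1}$ are independent draws from $\nu^{k/K}$ and $\nu^{(k-1)/K}$.*
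2. *PT on any ladder of $J+1$ points of the path has $\mathrm{MSE}(T)\ge1/(16J)$ for all $T\le e^{a^2/8}/8$. So does APT with arbitrary label-preserving accelerators, whenever its ladder contains $\beta=1/2$.*

Thus splitting the long switch into $K$ one-step swaps causes an exponential slowdown.

In part 1, $D$ is polynomial in $a$, and condition 2 holds with constant $M$ outside an event of probability $O(Ke^{-a^2/2})$. The first choice of accelerators satisfies condition 3, and the second satisfies condition 1. Neither condition 1 nor condition 3 can therefore be dropped from Theorem 1.

The first choice is a tempered transition. Neal (1996) observed that such moves can outperform simulated tempering on deceptive targets.

## 6 Conclusion

Local, path-following transports can remove the communication barrier, and that can be a large practical gain. When the number of steps, the discrepancy and the tameness constants are polynomial, they cannot give a superpolynomial one. Such a gain requires non-tame swaps or a better path. This suggests a criterion: train a local transport when PT is limited by rejections, and change the path or use non-local moves when it is limited by metastability.

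Our results concern stationary chains and do not compare burn-in. We do not prove that a given training procedure produces tame trajectories. The dependence on $T$ and $\rho$ in Theorem 1 is sharp, but we do not claim this for $M$, $K$ or $s$.

## References

- Albergo, M. & Vanden-Eijnden, E. (2024). NETS: a non-equilibrium transport sampler. arXiv:2410.02711.
- Andrieu, C., Lee, A., Power, S. & Wang, A. (2024). Explicit convergence bounds for Metropolis Markov chains. *Ann. Appl. Probab.* arXiv:2211.08959.
- Andrieu, C. & Livingstone, S. (2021). Peskun–Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. *Ann. Statist.*
- Anshu, A., Arad, I. & Vidick, T. (2016). Simple proof of the detectability lemma and spectral gap amplification. *Phys. Rev. B.*
- Arbel, M., Matthews, A. & Doucet, A. (2021). Annealed flow transport Monte Carlo. *ICML.*
- Ballard, A. & Jarzynski, C. (2009). Replica exchange with nonequilibrium switches. *PNAS.*
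- Chen, F., Lovász, L. & Pak, I. (1999). Lifting Markov chains to speed up mixing. *STOC.*
- Chen, H. & Liu, S. (2026). Transport along local annealing paths. arXiv:2611.05605.
- Diaconis, P. & Saloff-Coste, L. (1993). Comparison theorems for reversible Markov chains. *Ann. Appl. Probab.*
- Foiaş, C. (1974). On Harnack parts of contractions. *Rev. Roumaine Math. Pures Appl.*
- Guo, W., Tao, M. & Chen, Y. (2025). Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. *ICLR.*
- He, J. et al. (2025). No trick, no treat: pursuits and challenges towards simulation-free training of neural samplers. arXiv:2502.06685.
- Kipnis, C. & Varadhan, S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*
- Lee, H. & Shen, Z. (2023). Improved bound for mixing time of parallel tempering. arXiv:2304.01303.
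- Maire, F., Douc, R. & Olsson, J. (2014). Comparison of asymptotic variances of inhomogeneous Markov chains with application to Markov chain Monte Carlo methods. *Ann. Statist.*
- Máté, B. & Fleuret, F. (2023). Learning interpolations between Boltzmann densities. *TMLR.*
- Neal, R. (1996). Sampling from multimodal distributions using tempered transitions. *Stat. Comput.*
- Surjanovic, N., Syed, S., Bouchard-Côté, A. & Campbell, T. (2024). Uniform ergodicity of parallel tempering with efficient local exploration. arXiv:2405.11384.
- Syed, S., Bouchard-Côté, A., Deligiannidis, G. & Doucet, A. (2022). Non-reversible parallel tempering: a scalable highly parallel MCMC scheme. *JRSS B.*
- Syed, S., Bouchard-Côté, A., Chern, K. & Doucet, A. (2024). Optimised annealed sequential Monte Carlo samplers. Preprint.
- Woodard, D., Schmidler, S. & Huber, M. (2009). Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. *Ann. Appl. Probab.*
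- Zhang, L., Potaptchik, P., He, J., Du, Y., Doucet, A., Vargas, F., Dau, H.-D. & Syed, S. (2026). Accelerated parallel tempering via neural transports. *ICLR.* arXiv:2502.10328.

## A Proof of Theorem 1

A *gate* is a single local move or swap. Each gate $G$ is a self-adjoint contraction on $L^2$ of the product law, with Dirichlet form $\mathcal E_G(H)=\langle H,(\mathrm{Id}-G)H\rangle$.

### A.1 Truncation

Modify APT so that it rejects every swap involving a non-tame trajectory. The restriction of (1) to tame pairs is symmetric, so the gates remain reversible. From a common stationary start, the original and modified chains can be coupled to agree for $T$ sweeps, except with probability $T\varepsilon$. Hence the modified chain satisfies

$$
\frac{\max_{t\le T}\mathbb ES_t^2}{T^2}+\frac{\|f\|^2}T\le e(T).\tag{2}
$$

For the rest of Appendix A, APT means the modified chain. Let $R$ be the restriction of $\mathbb P$ to tame trajectories. Since $w\le M$ on them, the law of accepted pairs is at most $M\,R\otimes R$.

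### A.2 The Refined Ladder

Fix one accelerated swap. Let $\mu^0,\dots,\mu^m$, with $m=Ks$, be the corresponding refined levels. Put $\omega_j=\min\{\mu^{j-1},\mu^j\}$. Let $\mathcal E_j^{\rm loc}$ and $\mathcal E_j^{\rm sw}$ be the Dirichlet forms of the local move at level $j$ and of the lazy swap between levels $j-1$ and $j$. Pad each trajectory to length $m$ by giving it the value $x_{\lfloor j/s\rfloor}$ at index $j$.

**Lemma 1.** *We have $\prod_{j=1}^m\int(\mu^j)^2/\mu^{j-1}\le3$. Moreover, with $B=M^2$, padded trajectories under $R$ satisfy:*

- *(a) $x_{j-1}$ has marginal at most $B\omega_j$, and $x_m$ has marginal at most $B\mu^m$;*
- *(b) $\int(\varphi(x_j)-\varphi(x_{j-1}))^2\,dR\le(10B/\alpha)\,\mathcal E^{\rm loc}_j(\varphi)$ for all $\varphi$.*

*Proof.* Fix $k$ and let $\psi(t)=\log\int(\nu^{k-1})^{1-t}(\nu^k)^t$. This function is convex, with $\psi(0)=\psi(1)=0$. The logarithms of the $s$ factors belonging to step $k$ are second differences of $\psi$. Their sum is

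$$
\psi(1+1/s)-\psi(1/s)\le\frac{\psi(2)+\psi(-1)}s .
$$

Summing over $k$ gives at most $D/s\le1$, which proves the first claim.

Now use unpadded indices. For $\varphi\ge0$, condition 1 gives

$$
\int\varphi(x_k)\,dR\le M\int\varphi(x_k)\,w_k\,d\mathbb P\le M\nu^k[\varphi].
$$

By condition 2, the marginal of $x_{k-1}$ is therefore at most $M^2\min\{\nu^{k-1},\nu^k\}$. Every inserted density dominates this minimum, because $\psi\le0$ on $[0,1]$. This proves (a).

In (b) only $j=ks$ matters. Put $q(x)=\int(\varphi(x)-\varphi(z))^2\mathcal K_k(x,dz)$, so that $\nu^k[q]=2\mathcal E_j^{\rm loc}(\varphi)$. Under overlap, integrating against the common part of the two kernels gives

$$
\alpha(\varphi(x_k)-\varphi(x_{k-1}))^2\le2q(x_{k-1})+2q(x_k).
$$

These steps contribute at most $(8B/\alpha)\mathcal E_j^{\rm loc}(\varphi)$.

The bound on the marginal of $x_{k-1}$ used only conditions on $x_{0:k-1}$. So the joint law of $(x_{k-1},x_k)$ under $R$ is at most $B\nu^k(dx)P_k(x,dy)$. Steps satisfying domination thus contribute at most $(2B/\alpha)\mathcal E_j^{\rm loc}(\varphi)$. ∎

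### A.3 Routing an Accelerated Swap through PT

Moving a state across the refined levels displaces all the intermediate replicas, which can change their joint density by an exponential factor. We avoid this cost by averaging over those replicas *before* squaring. For $H$ on $\mathcal X^{m+1}$, define

$$
\bar H(x,y)=\mathbb E\,H(x,z_1,\dots,z_{m-1},y),\qquad z_j\sim\mu^j\text{ independent}.
$$

**Lemma 2.** *Whenever the conclusions of Lemma 1 hold for a measure $R$ and a constant $B$,*

$$
\iint\big(\bar H(x_0,y_m)-\bar H(y_0,x_m)\big)^2R(dx)R(dy)\lesssim\frac{mB^2}\alpha\sum_{j=1}^m\big[\mathcal E_j^{\rm loc}(H)+\mathcal E_j^{\rm sw}(H)\big].
$$

*Proof.* Transform $(x_0,z,y_m)$ into $(y_0,z,x_m)$ as follows.

1. For $j=1,\dots,m-1$: swap levels $j-1$ and $j$, then replace $x_{j-1}$ by $x_j$ at level $j$.
2. Replace $y_m$ by $y_{m-1}$ at level $m$. Swap levels $m-1$ and $m$. Replace $x_{m-1}$ by $x_m$ at level $m$.
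3. For $j=m-1,\dots,1$: replace $y_j$ by $y_{j-1}$ at level $j$, then swap levels $j-1$ and $j$.

There are $4m-1$ moves. Each level sees two replacements, and each swap is used at most twice. The value $z_i$ always occupies level $i$ or $i-1$.

Let $\Delta$ be the change in $H$ during one move. Put $q_i=\omega_i$ if the move swaps $z_i$, and otherwise let $q_i$ be the density of the level occupied by $z_i$. By Cauchy–Schwarz,

$$
(\mathbb E_z\Delta)^2\le\prod_i\int\frac{(\mu^i)^2}{q_i}\cdot\int\Delta^2\prod_iq_i(dz_i)\le6\int\Delta^2\prod_iq_i(dz_i).
$$

Here we used Lemma 1, the fact that each of its factors is at least one, and the bound $\int(\mu^i)^2/\omega_i\le2\int(\mu^i)^2/\mu^{i-1}$.

Now integrate against the product measure $R\otimes R$. A trajectory that does not take part in the move sits at level $m$ or $m-1$, holding its value of the same index. By (a), its marginal is at most $B$ times the density of that level.

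For a replacement at level $j$, (b) then bounds the integral by a constant times $(B^2/\alpha)\mathcal E^{\rm loc}_j(H)$.

In a swap of levels $j-1$ and $j$, a participating trajectory holds its value of index $j-1$, whose marginal is at most $B\omega_j$. Also

$$
\omega_j(x)\omega_j(y)\le\min\{\mu^{j-1}(x)\mu^j(y),\,\mu^{j-1}(y)\mu^j(x)\},
$$

and the right side is the stationary density of accepted swaps. So the integral is at most a constant times $B^2\mathcal E_j^{\rm sw}(H)$.

The difference in the statement is the sum of $\mathbb E_z\Delta$ over all moves. Cauchy–Schwarz over the moves completes the proof. ∎

### A.4 From Gates to Sweeps

Let $U=G_1G_2G_3G_4$ be the sweep operator of APT, written in its four layers, and put

$$
\mathcal D(F)=\sum_{i=1}^4\langle F,(\mathrm{Id}-G_i)F\rangle .
$$

Let $V$ be the sweep operator of refined PT. For $H$ on the whole refined ladder, $\bar H$ now denotes its conditional expectation given the APT levels.

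**Lemma 3.** *For all $H$,*

$$
\|H-VH\|^2+\sum_{\text{PT gates }G}\mathcal E_G(VH)\lesssim\langle H,(\mathrm{Id}-V)H\rangle,\tag{3}
$$

$$
\mathcal D(\bar H)\lesssim\kappa\,\langle H,(\mathrm{Id}-V)H\rangle.\tag{4}
$$

*Proof.* For (3) we follow Anshu et al. (2016). Write $V=V_p\cdots V_1$ as a product of gates. They are positive semidefinite, because the swaps are lazy. Put $H_0=H$, $H_i=V_iH_{i-1}$ and $\delta_i^2=\|H_{i-1}\|^2-\|H_i\|^2$.

The seminorm $|F|_i=\mathcal E_{V_i}(F)^{1/2}$ is at most $\|F\|$. Since $0\le V_i\le\mathrm{Id}$,

$$
\|H_i-H_{i-1}\|\le|H_{i-1}|_i\le\delta_i .
$$

Passing from $H_{j-1}$ to $H_j$ does not increase $|\cdot|_i$ if $V_j$ commutes with $V_i$, and increases it by at most $\delta_j$ otherwise. Each gate shares a coordinate with at most six others. Therefore

$$
\sum_i|VH|_i^2\le49\sum_i\delta_i^2=49(\|H\|^2-\|VH\|^2).
$$

The identity $\|H-VH\|^2+\|H\|^2-\|VH\|^2=2\langle H,(\mathrm{Id}-V)H\rangle$ now gives (3).

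For commuting self-adjoint contractions, $\mathrm{Id}-\prod G\le\sum(\mathrm{Id}-G)$. Thus $\mathcal D(\bar F)$ is at most twice the sum of $\mathcal E_G(\bar F)$ over the APT gates. For local gates, Jensen's inequality gives $\mathcal E_G(\bar F)\le\mathcal E_G(F)$. For swap gates, use the bound $M\,R\otimes R$ and Lemma 2, with Jensen's inequality for the intermediate coordinates of the other blocks. This yields

$$
\mathcal D(\bar F)\lesssim\kappa\sum_{\text{PT gates }G}\mathcal E_G(F).
$$

Finally, $\mathcal D(\cdot)\le8\|\cdot\|^2$, so $\mathcal D(\bar H)\le16\|H-VH\|^2+2\mathcal D(\overline{VH})$. Now (4) follows from (3). ∎

### A.5 Decomposing the Observable

View $f$ as a function of the target coordinate. Set

$$
u=(T^{-1}+\mathrm{Id}-U)^{-1}f,\qquad g=(\mathrm{Id}-U)u=f-u/T,\qquad\tau=\langle f,u\rangle .
$$

**Lemma 4.** *We have $\tau\lesssim Te(T)$ and $\|u\|^2\le T\tau$. For every $F$,*

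$$
\langle g,F\rangle^2\le8\tau\min\{T,1/\rho\}\,\mathcal D(F).
$$

*Proof.* Let $\gamma=T/(T+1)$ and $c_t=\langle f,U^tf\rangle$. Then $\tau=\sum_{t\ge0}\gamma^{t+1}c_t$. Expanding $\mathbb ES_t^2$ in covariances gives

$$
2\tau/\gamma-c_0=(1-\gamma)^2\sum_{t\ge1}\gamma^{t-1}\mathbb ES_t^2 .
$$

By (2), stationarity and the triangle inequality, $\mathbb ES_t^2\le(T+t)^2e(T)$ for all $t$. Also $c_0\le Te(T)$. Hence $\tau\lesssim Te(T)$.

Next, $\tau=\|u\|^2/T+\langle u,(\mathrm{Id}-U)u\rangle$, and both terms are nonnegative. This gives $\|u\|^2\le T\tau$ and $\|u\|^2-\|Uu\|^2\le2\tau$.

Put $u_4=u$ and $u_{i-1}=G_iu_i$, so that $g=\sum_i(\mathrm{Id}-G_i)u_i$. By Cauchy–Schwarz,

$$
\langle g,F\rangle^2\le\mathcal D(F)\sum_i\langle u_i,(\mathrm{Id}-G_i)u_i\rangle .
$$

The sum is at most $8\|u\|^2\le8T\tau$.

Suppose also that $\rho>0$. Every gate has spectrum in $[2\rho-1,1]$, and hence so does every layer. Thus $\mathrm{Id}-G_i\le(\mathrm{Id}-G_i^2)/(2\rho)$. The resulting bound telescopes to $(\|u\|^2-\|Uu\|^2)/(2\rho)\le\tau/\rho$. ∎

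### A.6 Completing the Proof

The last ingredient is a standard resolvent estimate.

**Lemma 5.** *Let $(Y_t)$ be stationary with transition operator $V$. If $\langle g,H\rangle^2\le A\langle H,(\mathrm{Id}-V)H\rangle$ for all $H$, then $\mathbb E\big(\sum_{t<T'}g(Y_t)\big)^2\le25AT'$.*

*Proof.* Take $H=(1/T'+\mathrm{Id}-V)^{-1}g$. Then $\langle g,H\rangle=\|H\|^2/T'+\langle H,(\mathrm{Id}-V)H\rangle$, and the hypothesis bounds both terms by $A$. Write

$$
\sum_{t<T'}g(Y_t)=\frac1{T'}\sum_{t<T'}H(Y_t)+H(Y_0)-H(Y_{T'})+\sum_{t<T'}\big[H(Y_{t+1})-VH(Y_t)\big].
$$

Each of the first three terms has norm at most $\sqrt{AT'}$. The last is a martingale with variance $T'(\|H\|^2-\|VH\|^2)\le2AT'$. ∎

Regard $u$ and $g$ as functions on the refined ladder. Since $\langle g,H\rangle=\langle g,\bar H\rangle$, Lemmas 3 and 4 verify the hypothesis of Lemma 5 with $A\lesssim\kappa\tau\min\{T,1/\rho\}$. Using $f=u/T+g$ and stationarity,

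$$
\mathrm{MSE}^{\rm PT}(T')\le\frac{2\|u\|^2}{T^2}+\frac{50A}{T'}\lesssim\frac\tau T\Big(1+\frac{\kappa T\min\{T,1/\rho\}}{T'}\Big).
$$

As $\tau/T\lesssim e(T)$, Theorem 1 follows. ∎

## B Proof of Theorem 2

### B.1 A Harnack Inequality for the Variance

For a contraction $W$ on a complex Hilbert space and a fixed vector $\varphi$, put

$$
\mathcal Q(W)=T\|\varphi\|^2+2\,\mathrm{Re}\sum_{t=1}^{T-1}(T-t)\langle\varphi,W^t\varphi\rangle .
$$

When $W$ is a Markov operator, this is the stationary second moment of a sum of $T$ values of $\varphi$.

**Lemma 6.** *Let $W(z)$ be a polynomial in $z$ that is a contraction on the disc with real diameter $(p,q)$. For $p<z_1<z_2<q$, the values $\mathcal Q(W(z_1))$ and $\mathcal Q(W(z_2))$ are within a factor*

$$
\frac{(z_2-p)(q-z_1)}{(z_1-p)(q-z_2)}
$$

*of each other.*

*Proof.* For a contraction $W$, let $\xi_0=0$ and $\xi_t=\varphi+W\xi_{t-1}$. Then

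$$
\|\xi_t\|^2-\|\xi_{t-1}\|^2\le\|\varphi\|^2+2\,\mathrm{Re}\langle\varphi,W\xi_{t-1}\rangle .
$$

Summing gives $0\le\|\xi_T\|^2\le\mathcal Q(W)$. So $z\mapsto\mathcal Q(W(z))$ is a nonnegative harmonic function on the disc. The claim is Harnack's inequality, after a Möbius map that sends $z_1$ to the centre. ∎

Products and tensor products of contractions are contractions. The hypothesis can therefore be checked one gate at a time, with no loss in the number of gates.

### B.2 Symmetrising the Sweep

Record the state $\tilde X_t$ after the first factor $\mathcal L$ of the next local move, instead of the state $X_t$ at the end of the sweep. By reversibility and the Markov property, the conditional mean of $f(X_t^N)$ given $\tilde X_t$ and everything after it is $\mathcal L^Nf(\tilde X_t^N)$. The differences

$$
f(X_t^N)-\mathcal L^Nf(\tilde X_t^N)
$$

are therefore orthogonal, each with norm at most $\|f\|$. Hence $v_T$ is within a universal factor of $\|f\|^2+\mathcal Q(W)/T$, where $\varphi=\mathcal L^Nf$ and $W$ is the transition operator of $(\tilde X_t)$.

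The operator $W$ is built from unpaired local moves and from the two-level gates

$$
G(t)=\mathcal L\,\big(t\,\mathrm{Id}+(1-t)A\big)\,\mathcal L,\qquad\mathcal L=\mathcal L^{n-1}\otimes\mathcal L^n .
$$

Here $A$ is the accelerated swap and $t$ is the holding probability. Define $A'$ and $G'(t)$ in the same way for ordinary swaps.

### B.3 Changing the Holding Probability

For $\lambda\in[-1,1]$ and complex $t$ with $|t-\frac12|\le\frac12$,

$$
|t+(1-t)\lambda|=\big|\tfrac{1+\lambda}2+(t-\tfrac12)(1-\lambda)\big|\le1 .
$$

So $G(t)$ is a contraction on the disc with diameter $(0,1)$. By Lemma 6, raising the holding probability of APT from $\rho$ to $\theta$ changes $\mathcal Q$ by a factor of at most $\theta(1-\rho)/(\rho(1-\theta))\le2\theta/\rho$.

### B.4 Removing the Transport

Let $\mu=\pi^{n-1}\otimes\pi^n$, and let $\mathsf S$ exchange the two coordinates. For real $F\in L^2(\mu)$ and an accepted accelerated swap $\zeta\to\zeta'$, put

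$$
\ell=\|F\|^2-\|\mathcal LF\|^2,\qquad d(\zeta)=\mathcal LF(\zeta)-\mathcal LF(\mathsf S\zeta),\qquad\Delta=\mathcal LF(\mathsf S\zeta)-\mathcal LF(\zeta').
$$

For probability measures $p$ and $q$, apply Cauchy–Schwarz to $\int(F-c)(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$, with $c$ the midpoint of the two means. When $h^2(p,q)\le1/2$, this gives

$$
(p[F]-q[F])^2\le4h^2(p,q)\,(\mathrm{Var}_pF+\mathrm{Var}_qF).
$$

By Assumption 1(b), $h^2(\mathcal L(\mathsf S\zeta,\cdot),\mathcal L(\zeta',\cdot))\le2r$. Under $\Gamma$, the marginal of $\zeta'$ is at most $\mu$. The marginal of $\mathsf S\zeta$ is at most $\mu/(1-r)\le2\mu$, by Assumption 1(a) for the ordinary swap. Since $\int\mathrm{Var}_{\mathcal L(\zeta,\cdot)}F\,d\mu=\ell$, we obtain $\int\Delta^2\,d\Gamma\le24r\ell$.

Both swaps have acceptance probabilities in $[1-r,1]$, and $2\mathcal E_A(\mathcal LF)=\int(d+\Delta)^2d\Gamma$. Consequently

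$$
2\,|\mathcal E_A(\mathcal LF)-\mathcal E_{A'}(\mathcal LF)|\le r\|d\|^2+10\sqrt{r\ell}\,\|d\|+24r\ell\le101r\|d\|^2+\ell/2 .\tag{5}
$$

Write $G'=G'(\theta)$ and $A'_\theta=\theta\,\mathrm{Id}+(1-\theta)A'$. Since $\mathrm{Id}-(A'_\theta)^2\ge2\theta(1-\theta)(\mathrm{Id}-A')$,

$$
\|F\|^2-\|G'F\|^2\ge\ell+2\theta(1-\theta)\,\mathcal E_{A'}(\mathcal LF)\ge\ell+\theta\|d\|^2/4 .\tag{6}
$$

Let $E=G(\theta)-G'$ and $C=\mathrm{Id}-G'^2$. As $\theta\ge1000r$, (5) and (6) show that $-C/4\le E\le C/4$. It follows that

$$
|\langle F_1,EF_2\rangle|\le\tfrac14\langle F_1,CF_1\rangle^{1/2}\langle F_2,CF_2\rangle^{1/2}
$$

for complex $F_1$ and $F_2$. The analogous bound holds for $G'$, with $|G'|$ in place of $C/4$. For $|z|\le2$, Cauchy–Schwarz then gives

$$
|\langle F_1,(G'+zE)F_2\rangle|\le\prod_{i=1}^2\big\langle F_i,(|G'|+C/2)F_i\big\rangle^{1/2}\le\|F_1\|\,\|F_2\|,
$$

because $t+(1-t^2)/2\le1$.

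So $G'+zE$ is a contraction on the disc with diameter $(-2,2)$. Use the same $z$ in every gate. Then $z=0$ is PT and $z=1$ is APT, both with holding $\theta$. By Lemma 6 their values of $\mathcal Q$ are within a factor of $3$. Together with Sections B.2 and B.3, this proves Theorem 2. ∎

## C Further Proofs

### C.1 Proof of Proposition 1

Here $K=1$ and $w=1$. All trajectories are tame with $M=e^\delta$ and $\alpha=1$. Also $D\le2\delta\le1$, so $s=1$.

Because $x$ is resampled before every swap, swap outcomes are independent of one another and of the labels. The labels of distinct replicas are independent signs, where a refresh at the reference creates a new replica. Thus the covariance $c_t$ is the probability that the same replica is recorded at times $0$ and $t$. In particular $c_t\ge0$.

In APT, a recorded replica passes its next $N$ swaps with probability $(1-\rho)^N\ge1/4$. It is then refreshed without being recorded again. Hence $\sum_{t\ge1}c_t\le3$ and $\mathbb ES_T^2\le7T$.

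In PT, the rejection probability is at least $\|\pi^{n-1}-\pi^n\|_{\rm TV}=1-e^{-\delta/2}\ge\delta/3$. The labels therefore form a tempering chain whose swaps hold with probability at least $\delta/3$. Apply the proof of Lemma 4 to this chain, with horizon $T'$ and $\rho=\delta/3$. Since $c_t\ge0$, it gives $\tau\lesssim T'\,\mathrm{MSE}^{\rm PT}(T')$.

For an integer $1\le W\le N$, let $F=\sum_n(1-(N-n)/W)_+\,i_n$, where $i_n$ is the label at level $n$. Then $\langle f,F\rangle=1$, $\|F\|^2\le W$ and $\mathcal D(F)\lesssim1/W$. From $f=u/T'+g$ we get

$$
1\lesssim\tau\Big(\frac W{T'}+\frac1{\delta W}\Big).
$$

Take $W=\min\{N,\lceil\sqrt{T'/\delta}\,\rceil\}$. ∎

### C.2 Proof of Corollary 1

Let $\sigma^2=1/(Ld)$. Gaussian random-walk Metropolis is positive semidefinite, because the Gaussian kernel and $\min\{\nu(x),\nu(y)\}$ are both positive semidefinite kernels. By smoothness and symmetry of the proposal, its acceptance probability is everywhere at least $\alpha_0=\frac12e^{-L\sigma^2d/2}>0.3$.

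Andrieu et al. (2024, Section 1.1) show that the total variation distance between two Metropolis transitions is at most the distance between their proposals plus $1-\alpha_0$. The proposal distance is at most $|x-y|/(2\sigma)$. Overlap therefore holds with $\alpha=1/4$ whenever $|x-y|\le\sigma/10$.

Let $M=e^\Delta$. Divide each flow into $K$ equal steps, which does not change APT. Choose the least $K\ge1$ for which

$$
J=NK\ge\max\{10b_*\sqrt{Ld},\ 4MIT^2\}.
$$

Then $D\le2KI/J^2\le1$, so $s=1$. Moreover $\log w_k$ is the running integral of the residual. Conditions 1 and 3 thus hold for accepted trajectories outside the event of probability $\varepsilon_0$.

For condition 2, note that $t\le(t-1)^2$ when $t\ge e$. Hence

$$
\nu^{k-1}\{\nu^{k-1}>M\nu^k\}\le e^{D_2(\nu^{k-1}\|\nu^k)}-1\le2I/J^2 .
$$

Each marginal of (1) is at most $\mathbb P$. Under condition 1, the marginal of $x_{k-1}$ is at most $M\nu^{k-1}$. Summing over $J$ steps and two trajectories gives $\varepsilon\le\varepsilon_0+4MI/J\le\varepsilon_0+T^{-2}$. Apply Theorem 1. ∎

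### C.3 Proof of Proposition 2

Let $R$ be the law of the sequence. The conclusions of Lemma 1 hold with the given $B$, by the same proof.

For $F$ on the refined ladder, put $F_*(y)=\int\bar F(x,y)\,\pi^0(dx)$. Under $R\otimes R$, the pair $(x_0,y_m)$ has law at most $B\pi^0\otimes\pi$. Since the reference gate is an independent refresh,

$$
\iint\big(\bar F(x_0,y_m)-F_*(y_m)\big)^2R(dx)R(dy)\le B\,\mathcal E_0^{\rm loc}(F).
$$

The same bound holds with $x$ and $y$ exchanged. The values $x_m$ and $y_m$ are independent draws from $\pi$, so Lemma 2 gives

$$
\mathrm{Var}_\pi F_*\lesssim\frac{B^2Ks}\alpha\sum_{\text{PT gates }G}\mathcal E_G(F).
$$

Take $F=VH$. Then $|\langle f,H\rangle|\le\|f\|\big(\|H-VH\|+(\mathrm{Var}_\pi F_*)^{1/2}\big)$. Inequality (3) and Lemma 5 finish the proof. ∎

### C.4 Proof of Theorem 3

The unnormalised density is $\tilde\nu^\beta(i,x)=e^{-i\beta(1-\beta)a^2/2}\phi(x-i\beta a)$. Its total mass lies in $[1,2]$ and equals $2$ at both endpoints.

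**Part 1.** With local-kernel accelerators, the label is constant along each trajectory, and reversibility gives

$$
\log w=\frac iK\sum_{k=1}^K\big(ax_{k-1}-a^2/2\big).
$$

Given $i=1$, this is Gaussian with variance $a^2/K$. Its mean is $-a^2/(2K)$ under $\mathbb P$ and $a^2/(2K)$ under $\mathbb Q$. Given both labels, the log acceptance ratio is therefore $\mathcal N(-v/2,v)$ with $v\le2$. It is nonnegative with probability greater than $1/5$.

The target label is thus a symmetric two-state Markov chain whose switching probability lies in $[1/10,1/2]$. Its correlations are at most $(4/5)^t$, so $\mathbb ES_T^2\le9T/4$.

With independent draws, $w_k=1$ for every $k$. Every swap is accepted, and the recorded labels are independent.

For the remark after the theorem, under either choice and in either direction,

$$
\big|\log(\nu^{k/K}/\nu^{(k-1)/K})(x_{k-1})\big|\le2+|\xi|/a
$$

for a standard normal $\xi$. So condition 2 with $M=e^3$ fails with probability at most $2e^{-a^2/2}$ per step. The second derivative of $\log\int\tilde\nu^\beta$ is $O(a^4)$ on $[-1,2]$, which makes $D$ polynomial in $a$.

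**Part 2.** Let $\beta<1/2\le\beta'$ be adjacent levels. Let $H$ count the labels equal to $1$ at level $\beta'$ and above. Only the swap between $\beta$ and $\beta'$ can change $H$, and only by one.

For PT, the stationary probability of a change is at most

$$
2\int\min\{\tilde\nu^\beta(1,x),\tilde\nu^{\beta'}(1,x)\}\,dx\le2\int\tilde\nu^{1/2}(1,x)\,dx=2e^{-a^2/8}.
$$

For label-preserving APT with $\beta'=1/2$, a change requires that level to carry label $1$ just before or just after the swap. The same bound follows.

Write $H_t$ and $f_t$ for the values after $t$ sweeps. Then $\mathbb E|H_t-H_0|\le2te^{-a^2/8}$, $\mathrm{Cov}(H_t,f_t)=1/4$ and $|f_t|=1/2$. So $\mathrm{Cov}(H_0,f_t)\ge1/8$ for $t\le e^{a^2/8}/8$. Since $\mathrm{Var}\,H_0\le J/4$, Cauchy–Schwarz gives

$$
\mathrm{MSE}(T)\ge\frac{(1/8)^2}{J/4}=\frac1{16J}.\qquad∎
$$
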